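# A short proof of the explosion and implosion rates of generalized S-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berrendero (2002) determined how fast the maxbias curves of a dispersion generalized S-estimator (GS-estimator) explode and implode near their breakdown points. We give a short, self-contained proof of that theorem. The setting is a continuous symmetric unimodal central density and a monotone score function that is eventually constant; for the explosion rate, the score behaves like a power at zero. We read the score as the distribution function of a random threshold. Both rates, with their constants, then follow from one dominated convergence lemma, and the implosion rate needs no differentiability assumption. The explosion constant is finite exactly when the central distribution has a moment of the order of that power. From published maxbias formulas we also recover the comparisons between regression estimators under the Gaussian model.

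*Running title:* Explosion and implosion rates of GS-estimators

*Key words:* Breakdown point, Breiman's lemma, Explosion rate, GS-estimators, Maxbias curve, Scale.

*AMS subject classification:* 62F35.

## 1 Introduction

In the linear model

$$y_i=\alpha_0+\boldsymbol\theta_0'\mathbf x_i+\sigma_0u_i,\qquad i=1,\dots,n,\tag{1}$$

the S-estimators of Rousseeuw and Yohai (1984) choose the fit whose residuals have the smallest M-scale. The GS-estimators of Croux, Rousseeuw and Hössjer (1994) gain efficiency by applying the M-scale to differences between residuals. Both are specified by a score function $\chi$ and a constant $b$.

The breakdown point tells us at which fraction of contamination the maxbias curve becomes infinite, but not how fast it gets there. Berrendero, Mazzi, Romo and Zamar (1998) studied this speed through the *relative explosion rate*

$$r(\mathbf T_1,\mathbf T_2)=\lim_{\epsilon\uparrow\epsilon^*}B_{\mathbf T_1}(\epsilon)/B_{\mathbf T_2}(\epsilon)$$

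of two estimators with common breakdown point $\epsilon^*$, and related it to the behavior of $\chi$ at zero for M-scales. The corresponding result for dispersion GS-estimators is Theorem 2 of Berrendero (2002). It is the main theorem of that paper, whose comparisons between regression estimators are deduced from it.

The original proof, the only one we know, has two unrelated halves. For explosion, a double integral is split into a Taylor term, a remainder and a tail, which are estimated separately. For implosion, the defining equation is differentiated implicitly in $\epsilon$, and the limit is found with Leibniz's formula, an integration by parts and L'Hôpital's rule.

We show that the two halves are the same computation. Let $U$ be a random threshold with distribution function $\chi$, and let $X,Y$ be draws from the central distribution, all three independent. Then

$$E\chi[(X-Y)/s]=P\{|X-Y|>sU\}.$$

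Explosion concerns this probability for large $s$, and we condition on $|X-Y|$. Implosion concerns its complement for small $s$, and we condition on $U$. In both cases we are averaging a bounded function with a power law at zero over a shrinking argument, so dominated convergence gives the answer. No integral is split and no implicit function is differentiated.

**Example.** For the jump score $I\{|x|\ge c\}$, the threshold is the constant $c$. For the truncated linear score $\min\{|x/c|,1\}$, it is uniform on $(0,c)$. For Huber's score $\min\{(x/c)^2,1\}$, it has density $2t/c^2$ on $(0,c)$.

The tools are classical. The threshold is the layer-cake representation of a monotone function. Lemma 1 below is the elementary Pareto-tail case of Breiman's (1965) lemma on products of independent variables; see Jessen and Mikosch (2006) and Bobbia and Stoev (2026, Remark 3.8). Our contribution is the reduction of both rates to that lemma.

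Section 2 treats the dispersion model, including the exact maxbias formulas, and relies on no earlier result about robust estimators. Section 3 draws the consequences for regression, and Section 4 concludes. The Appendix contains the proofs. Theorem and equation numbers quoted from Berrendero (2002) follow the manuscript version.

## 2 Rates for dispersion GS-estimators

Fix $0<b<1$. The dispersion GS-functional is

$$S(F)=\inf\{s>0:\ E_{F\times F}\chi[(X-Y)/s]<b\}.\tag{2}$$

By equivariance we take the central location to be $0$ and the central dispersion to be $1$. We work under two assumptions.

**A1.** *The central distribution $F_0$ has a continuous even density $f_0$, nonincreasing on $[0,\infty)$.*

**A2.** *The score $\chi$ is even, nondecreasing on $[0,\infty)$ and continuous at $0$. It satisfies $\chi(0)=0$, and $\chi=1$ on $[c,\infty)$ for some $0<c<\infty$.*

Berrendero (2002) also requires unit variance, Fisher-consistency and finitely many discontinuities of $\chi$. This section uses none of these.

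The explosion and implosion maxbias curves, $B_S^+(\epsilon)$ and $B_S^-(\epsilon)$, are the supremum and the infimum of $S[(1-\epsilon)F_0+\epsilon H]$ over all distributions $H$. From now on, unless a subscript indicates otherwise, $X$ and $Y$ are independent with distribution $F_0$, and $f_0^*$ is the density of $X-Y$. Put

$$g(s)=E\chi[(X-Y)/s],\qquad h(s)=E\chi(X/s),$$

$$m(s;\epsilon)=(1-\epsilon)^2g(s)+2\epsilon(1-\epsilon)h(s),$$

and

$$q=\sqrt{1-b},\qquad \epsilon^+=1-q,\qquad \epsilon^-=q,\qquad \delta(\epsilon)=\frac{b-2\epsilon+\epsilon^2}{(1-\epsilon)^2}.$$

For $0\le\epsilon<\epsilon^+$ and $0\le\epsilon<\epsilon^-$ respectively, define $S^+(\epsilon)$ and $S^-(\epsilon)$ by

$$g[S^+(\epsilon)]=\delta(\epsilon),\qquad m[S^-(\epsilon);\epsilon]=b.\tag{3}$$

**Theorem 1.** *Under **A1** and **A2**, each equation in (3) has a unique positive solution. We have $B_S^+(\epsilon)=S^+(\epsilon)$ for $\epsilon<\epsilon^+$, and $B_S^-(\epsilon)=S^-(\epsilon)$ for $\epsilon<\epsilon^-$. Moreover, $B_S^+(\epsilon)=\infty$ for $\epsilon>\epsilon^+$, and $B_S^-(\epsilon)=0$ for $\epsilon>\epsilon^-$.*

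Our proofs rest on the following representation. Let $U\ge0$ be independent of $(X,Y)$, with $P\{U\le t\}=\chi(t+)$ for $t\geq0$. By **A2**, $0<U\le c$ almost surely, and

$$\mu:=EU=\int_0^c[1-\chi(x)]\,dx\in(0,c].$$

Since $\chi(x)=P\{U<|x|\}$ outside a countable set, every $W$ that has a density and is independent of $U$ satisfies

$$E\chi(W/s)=P\{|W|>sU\}.\tag{4}$$

Writing $G$ and $G^*$ for the distribution functions of $|X|$ and $|X-Y|$, we obtain

$$1-h(s)=E\,G(sU),\qquad 1-g(s)=E\,G^*(sU).\tag{5}$$

The right-hand sides of (5) have the same form as the definitions of $g$ and $h$, so a single lemma covers them all. As usual, $\sim$ means that the ratio of the two sides tends to one.

**Lemma 1.** *Let $\varphi:[0,\infty)\to[0,1]$ be nondecreasing, with $\varphi(t)\sim at^\kappa$ as $t\downarrow0$ for some $a,\kappa\in(0,\infty)$. For every positive random variable $W$,*

$$\lim_{t\downarrow0}t^{-\kappa}E\varphi(tW)=a\,EW^\kappa\in(0,\infty].$$

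For the explosion rate we assume that, for some $a,\kappa\in(0,\infty)$,

$$\chi(t)\sim at^\kappa\qquad\text{as }t\downarrow0.\tag{6}$$

In Berrendero (2002), $\chi$ has *local order $\kappa$ at zero* if its right derivatives at zero of order less than $\kappa$ vanish and $\chi^{(\kappa)}(0)>0$. By Taylor's formula, this gives (6) with $a=\chi^{(\kappa)}(0)/\kappa!$.

**Theorem 2.** *Assume **A1** and **A2**.*

*(a) Suppose that (6) holds, and let $C=(a\,E|X-Y|^\kappa)^{1/\kappa}\in(0,\infty]$ and $\tilde C=(q/2)^{1/\kappa}C$. As $\epsilon\uparrow\epsilon^+$,*

$$\delta(\epsilon)^{1/\kappa}S^+(\epsilon)\to C,\qquad (\epsilon^+-\epsilon)^{1/\kappa}S^+(\epsilon)\to\tilde C.\tag{7}$$

*For finite $C$, this reads*

$$S^+(\epsilon)\sim C\left[\frac{(1-\epsilon)^2}{b-2\epsilon+\epsilon^2}\right]^{1/\kappa}\sim\tilde C(\epsilon^+-\epsilon)^{-1/\kappa}.$$

*(b) As $\epsilon\uparrow\epsilon^-$, we have $S^-(\epsilon)\sim D(\epsilon^--\epsilon)$, where*

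$$D=\left[\left(f_0^*(0)\frac{(1-q)^2}{q}+2f_0(0)(1-q)\right)\int_0^c[1-\chi(x)]\,dx\right]^{-1}.\tag{8}$$

This contains Theorem 2 of Berrendero (2002), with the same constants. Part (b) no longer requires $\chi$ to be differentiable on $(0,c)$, and part (a) allows non-integer $\kappa$.

REMARK 1: The original part (a) also assumes $s^{\kappa+1}f_0(s)\to0$. By Fubini's theorem and the triangle inequality, $C<\infty$ if and only if $E|X|^\kappa<\infty$. In that case the tail condition is automatic, because $(s/2)^{\kappa+1}f_0(s)\le\int_{s/2}^sx^\kappa f_0(x)\,dx$. The tail condition does not itself make $C$ finite: take $\kappa\ge3$ and $f_0(x)\propto(e+|x|)^{-\kappa-1}/\log(e+|x|)$, rescaled to unit variance. This is why we state (7) as a limit that may be infinite.

## 3 Rates for regression GS-estimators

Suppose that the errors and regressors in (1) are independent and Gaussian, so that $F_0$ is standard normal. Suppose also that all scores satisfy **A2** and have finitely many discontinuities. The maxbias $B_{\mathbf T}(\epsilon)$ of a slope estimator is the supremum, under $\epsilon$-contamination, of

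$$[(\mathbf T-\boldsymbol\theta_0)'\Sigma_0(\mathbf T-\boldsymbol\theta_0)]^{1/2}/\sigma_0,$$

where $\Sigma_0$ is the covariance matrix of the regressors.

This section takes two published formulas as given; neither is used for Theorems 1 and 2. A GS-estimator has breakdown point $\epsilon^*=\min\{q,1-q\}$ and satisfies

$$1+B_{\mathbf T}(\epsilon)^2=[S^+(\epsilon)/S^-(\epsilon)]^2,\qquad\epsilon<\epsilon^*\tag{9}$$

(Croux *et al.*, 1994, Theorem 4, in the form of equation (15) of Berrendero, 2002). An S-estimator with $b=1/2$ has breakdown point $1/2$ and satisfies, for $\epsilon<1/2$,

$$1+B_{\mathbf T}(\epsilon)^2=(\sigma^+/\sigma^-)^2,\qquad\text{where}\quad h(\sigma^+)=1-h(\sigma^-)=\frac{1/2-\epsilon}{1-\epsilon}\tag{10}$$

(Martin, Yohai and Zamar, 1989; see also Berrendero, Mendes and Tyler, 2007, equation (4.19)).

**Corollary 1.** *In this Gaussian setting, let $\mathbf T_1,\mathbf T_2$ be GS-estimators with scores $\chi_1,\chi_2$ and constants $b_1>b_2$ such that $\sqrt{1-b_1}+\sqrt{1-b_2}=1$. If $\chi_2(t)=O(t^\kappa)$ as $t\downarrow0$ for some $\kappa>1$, then $r(\mathbf T_1,\mathbf T_2)=\infty$.*

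This contains Theorem 3 of Berrendero (2002). It also covers jump scores, and the two local orders need not agree.

**Corollary 2.** *In the same setting, let $\mathbf T^*$ be a GS-estimator and $\mathbf T$ an S-estimator, both with breakdown point $1/2$. Suppose that their scores satisfy (6) with the same $\kappa$ and with coefficients $a^*$ and $a$. Let $\mu^*$ and $\mu$ be the means of their thresholds. Then*

$$r(\mathbf T^*,\mathbf T)=2^{\frac{\kappa-2}{2\kappa}}\;\frac{2\sqrt2+1}{2\sqrt2}\;\frac{\mu^*}{\mu}\left(\frac{a^*}{a}\right)^{1/\kappa}.\tag{11}$$

REMARK 2: This is Theorem 4 of Berrendero (2002), except that equations (16) and (17) there show the reciprocal of $(2\sqrt2+1)/(2\sqrt2)$. That is a misprint. For scores differing only in the tuning constant, (11) gives $0.96$, $1.35$ and $1.71$ for $\kappa=1,2,6$, which are the values in Table 3 of that paper.

## 4 Conclusions

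Under **A1** and **A2**, explosion and implosion of a dispersion GS-estimator are governed by the two ends of the same distribution of ratios, that of $|X-Y|/U$, joined for implosion by $|X|/U$. At each end, one variable supplies the power and the other supplies a moment.

For explosion, under (6), the threshold supplies the power $\kappa$ and the data supply $E|X-Y|^\kappa$. For implosion, the data supply the power $1$, because their densities are continuous and positive at zero, and the threshold supplies $EU$. This explains why the score function affects the order of explosion but only the constant of implosion.

## Appendix. Proofs.

**Proof of Lemma 1:** The ratio $\varphi(x)/x^\kappa$ is bounded on $(0,\infty)$ by some $K$, since it has a finite limit at zero and $\varphi\le1$. Thus $t^{-\kappa}\varphi(tW)$ lies between $0$ and $KW^\kappa$, and it tends to $aW^\kappa$. Apply dominated convergence if $EW^\kappa<\infty$, and Fatou's lemma otherwise. ∎

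**Proof of Theorem 2:** (a) Lemma 1 with $\varphi=\chi$, $W=|X-Y|$ and $t=1/s$ gives

$$s^\kappa g(s)\to C^\kappa\qquad\text{as }s\to\infty.$$

In particular, the nonincreasing function $g$ is everywhere positive. As $\epsilon\uparrow\epsilon^+$,

$$g[S^+(\epsilon)]=\delta(\epsilon)=\frac{(\epsilon^+-\epsilon)(1-\epsilon+q)}{(1-\epsilon)^2}\sim\frac2q(\epsilon^+-\epsilon).\tag{12}$$

This tends to zero, which forces $S^+(\epsilon)\to\infty$. Substituting $s=S^+(\epsilon)$ in the limit above proves (7).

(b) By **A1**, $f_0$ is bounded and continuous, with $f_0(0)>0$. Hence $f_0^*(z)=Ef_0(z+Y)$ is continuous, with $f_0^*(0)=\int f_0^2>0$. So $G(t)\sim2f_0(0)t$ and $G^*(t)\sim2f_0^*(0)t$ as $t\downarrow0$. Lemma 1 with $W=U$ and exponent $1$, applied to (5), gives

$$1-h(s)\sim2\mu f_0(0)\,s,\qquad 1-g(s)\sim2\mu f_0^*(0)\,s\qquad\text{as }s\downarrow0.\tag{13}$$

Put $s=S^-(\epsilon)$, and subtract the equation $m(s;\epsilon)=b$ from the identity $(1-\epsilon)^2+2\epsilon(1-\epsilon)=1-\epsilon^2$:

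$$(1-\epsilon)^2[1-g(s)]+2\epsilon(1-\epsilon)[1-h(s)]=q^2-\epsilon^2.$$

As $\epsilon\uparrow q$, the right-hand side tends to zero. This forces $s\to0$, because both terms on the left are nonnegative and $1-g$ is positive and nondecreasing. By (13), the equation becomes

$$2\mu\left[(1-q)^2f_0^*(0)+2q(1-q)f_0(0)\right]s\sim2q(q-\epsilon),$$

that is, $s\sim D(\epsilon^--\epsilon)$. ∎

**Proof of Theorem 1:** The densities $f_0$ and $f_0^*$ are positive exactly on intervals $(-\ell,\ell)$ and $(-2\ell,2\ell)$, where $0<\ell\le\infty$. So the continuous functions $G$ and $G^*$ increase strictly as long as they are below $1$. By (5), $g$ and $h$ are continuous, go from $1$ to $0$, and decrease strictly as long as they are positive. Since $0<\delta(\epsilon)<1$ for $\epsilon<\epsilon^+$, and $0<b<1-\epsilon^2$ for $\epsilon<\epsilon^-$, both equations in (3) have unique solutions.

For $F=(1-\epsilon)F_0+\epsilon H$, the expectation in (2) is the nonincreasing function

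$$\psi_H(s)=(1-\epsilon)^2g(s)+2\epsilon(1-\epsilon)E_{F_0\times H}\chi\Big(\frac{X-Y}s\Big)+\epsilon^2E_{H\times H}\chi\Big(\frac{X-Y}s\Big).$$

By **A1**, among intervals of a given length, the one centered at zero has the largest $F_0$-probability. Hence (4) gives, for every real $y$,

$$E\chi[(X-y)/s]=P\{|X-y|>sU\}\ge P\{|X|>sU\}=h(s).$$

Together with $0\le\chi\le1$, this yields

$$m(s;\epsilon)\le\psi_H(s)\le M(s):=(1-\epsilon)^2g(s)+2\epsilon-\epsilon^2.$$

As in Berrendero (2002), the extreme cases are a contamination at the center and a contamination spreading to infinity.

The lower bound is attained for all $s$ by the point mass at zero. Thus $B_S^-(\epsilon)=\inf\{s:m(s;\epsilon)<b\}$, which is $S^-(\epsilon)$ for $\epsilon<\epsilon^-$ and $0$ for $\epsilon>\epsilon^-$.

The upper bound gives $B_S^+(\epsilon)\le S^+(\epsilon)$ for $\epsilon<\epsilon^+$. Now let $H_n$ be the law of $nY$, with $Y\sim F_0$. Almost surely $|X-nY|$ and $n|X-Y|$ tend to infinity, so $\psi_{H_n}(s)\to M(s)$ by bounded convergence. Consequently $B_S^+(\epsilon)\ge s$ whenever $M(s)>b$. That inequality holds for all $s<S^+(\epsilon)$ when $\epsilon<\epsilon^+$, and for all $s$ when $\epsilon>\epsilon^+$. ∎

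**Proof of Corollary 1:** Let $q_i=\sqrt{1-b_i}$ and $\eta=\epsilon^*-\epsilon$. Here $\epsilon^*=q_1=\epsilon_1^-=\epsilon_2^+$, while $\epsilon_1^+=\epsilon_2^-=q_2>\epsilon^*$. Contamination neighborhoods grow with $\epsilon$, so Theorem 1 gives

$$S_1^+(\epsilon)\ge S_1^+(0)>0,\qquad S_2^-(\epsilon)\ge S_2^-(\epsilon^*)>0.$$

By Theorem 2(b), $S_1^-(\epsilon)\sim D_1\eta$. Also $\chi_2(t)\le K|t|^\kappa$ for some $K$ and all $t$. Hence $g_2(s)=O(s^{-\kappa})$, and (12) gives $S_2^+(\epsilon)=O(\eta^{-1/\kappa})$. By (9), $B_{\mathbf T_1}(\epsilon)$ is at least a positive multiple of $\eta^{-1}$ for small $\eta$, whereas $B_{\mathbf T_2}(\epsilon)=O(\eta^{-1/\kappa})$. Since $\kappa>1$, their ratio tends to infinity. ∎

**Proof of Corollary 2:** Let $\eta=1/2-\epsilon$. For $\mathbf T$, equation (10) gives $h(\sigma^+)=1-h(\sigma^-)\sim2\eta$. Lemma 1 gives $s^\kappa h(s)\to aE|X|^\kappa$ as $s\to\infty$. With (13), the argument of Theorem 2 then yields

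$$\sigma^+\sim\left(\frac{aE|X|^\kappa}{2\eta}\right)^{1/\kappa},\qquad\sigma^-\sim\frac{\eta}{\mu f_0(0)}.$$

For $\mathbf T^*$ we have $q=1/2$, and $X-Y$ is distributed as $\sqrt2X$. So Theorem 2 gives

$$S^+(\epsilon)\sim\sqrt2\left(\frac{a^*E|X|^\kappa}{4\eta}\right)^{1/\kappa},\qquad S^-(\epsilon)\sim\frac{2\sqrt2}{2\sqrt2+1}\,\frac{\eta}{\mu^*f_0(0)}.$$

Both maxbias curves diverge, so by (9) and (10) their ratio is asymptotic to $(S^+/\sigma^+)(\sigma^-/S^-)$. This converges to (11). ∎
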